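\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\XY}{X\leadsto Y}
\newcommand{\YX}{Y\leadsto X}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\essup}{ess\,sup}

\begin{document}
\title{Hellinger distance and the equality of R\'enyi capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Aishwarya and Madiman that, for orders
$\alpha\geq 1$ and Polish alphabets, the Sibson, Augustin-Csisz\'ar and Lapidoth-Pfister capacities of a channel
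equal its R\'enyi radius and lie between two reversed capacities. The theory of Augustin means, on which the
earlier proof depends, is replaced by one application of the Cauchy-Schwarz inequality. The same method shows
that the Lapidoth-Pfister capacity equals the R\'enyi radius for $\alpha\in[1/2,1)$ on Polish alphabets,
which those authors proved for finite alphabets.
\end{abstract}

\section{Introduction}

The Shannon capacity of a channel has two descriptions. It is the supremum of the mutual information between
input and output, and it is the radius, measured in relative entropy, of the set of output distributions.
Kemperman \cite{Kem74} showed that the two agree on arbitrary alphabets. When relative entropy is replaced by
R\'enyi's divergence of order $\alpha$ \cite{Ren61}, the radius has an evident analogue $S_\alpha$, but mutual
information has several. Among them are the quantities $I_\alpha$ of Sibson \cite{Sib69}, $K_\alpha$ of Augustin
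and Csisz\'ar \cite{Aug78,Csi95}, and $J_\alpha$ of Lapidoth and Pfister \cite{LP19}. Each has its own capacity.

The capacities of $I_\alpha$ and $K_\alpha$ were identified with $S_\alpha$, for all $\alpha\in(0,\infty)$, by
Csisz\'ar \cite{Csi95} on finite alphabets and by Nakibo\u{g}lu \cite{Nak19a,Nak19b} on abstract ones.
Aishwarya and Madiman \cite[Theorem 9]{AM20} then proved that, for $\alpha\geq1$ and a channel $W$ between
Polish spaces,
\begin{equation}\label{eq:main}
\cC^{\YX}_{K,\alpha}(W)\leq \cC^{\XY}_{I,\alpha}(W)=\cC_{J,\alpha}(W)=\cC^{\XY}_{K,\alpha}(W)
=S_\alpha(W)\leq \cC^{\YX}_{I,\alpha}(W).
\end{equation}
They derive $K_\alpha\leq J_\alpha\leq I_\alpha$ from a variational formula for conditional R\'enyi entropy,
and then quote Nakibo\u{g}lu's two theorems.

The difficulty of \eqref{eq:main} lies in the quoted inequality $S_\alpha\leq\cC^{\XY}_{K,\alpha}$. For
$\alpha>1$, the minimizer in the definition of $K_\alpha$, called the Augustin mean, has no closed form in
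general. The proof in \cite[Lemma 13 and Theorem 1]{Nak19b} establishes that this mean exists, characterizes it
as the fixed point of a nonlinear operator, and deduces a Pythagorean-type inequality. It then shows, as
Kemperman did for $\alpha=1$, that the means converge along a capacity-achieving sequence of inputs, and that
their limit is a center for the channel.

The purpose of this note is to prove \eqref{eq:main} without any of that theory. The Cauchy-Schwarz inequality
shows directly that any two \emph{approximate} minimizers are close in Hellinger distance, and a one-paragraph
argument shows that this is enough. We need no exact optimizer on either side of the channel, no fixed point, no
Pinsker inequality, no compactness and no quoted minimax theorem. Conditional R\'enyi entropy and Sibson's
identity are not used either.

Several of the ideas have earlier sources. Producing an optimizer as the limit of a Cauchy sequence of
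near-optimizers is the classical proof of the projection theorem in Hilbert space, and versions of it were used
in information theory by Kemperman \cite{Kem74}, Csisz\'ar \cite{Csi75} and Tops{\o}e \cite{Top79}. Cheng and
Nakibo\u{g}lu \cite{CN21} used uniform convexity to construct the Augustin mean of a fixed input. Geometric
means of output distributions occur as geodesics in the algorithm of Wang, Tsai, Cheng and Li \cite{WTCL24}
for computing $K_\alpha$. The idea of placing $J_\alpha$ between $K_\alpha$ and $I_\alpha$, and of using its
symmetry for the outer inequalities, belongs to \cite{AM20}. Our contribution is the route to
$S_\alpha\leq\cC^{\XY}_{K,\alpha}$ through Proposition~\ref{prop:mid} and Theorem~\ref{thm:minimax}.

Section~\ref{sec:defn} fixes notation for R\'enyi divergence, and Section~\ref{sec:hell} relates it to Hellinger
distance. Section~\ref{sec:minimax} contains the minimax argument, and Section~\ref{sec:mi} compares the three
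mutual informations. Section~\ref{sec:cap} proves \eqref{eq:main}. It ends with a second application, not needed
for \eqref{eq:main}: the identity $\cC_{J,\alpha}=S_\alpha$ for $\alpha\in[1/2,1)$ \cite[Theorem 10]{AM20} is
extended from finite to Polish alphabets.

\section{Definition of R\'enyi divergences}\label{sec:defn}

Throughout, $S$ and $T$ are nonempty Polish spaces, and $\cP(S)$, $\cP(T)$ are their sets of Borel probability
measures. Countably many probability measures always have densities with respect to one finite measure
$\gamma$. We use the same letter for a measure and its density; nothing defined below depends on the choice
of $\gamma$.

Let $w$ be a probability measure, and let $f$ be a measurable function with values in $(0,\infty]$ $w$-a.e.\
such that $1/f$ is $w$-integrable. The power means of $f$, for $s\in[-1,\infty]$, are
\[
\|f\|_{s,w}=\Big(\int f^s\dd w\Big)^{1/s}\quad(s\neq0,\infty),\qquad
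\|f\|_{0,w}=\exp\int\log f\dd w,\qquad
\|f\|_{\infty,w}=\essup_w f,
\]
where $\infty^s=0$ and $0^s=\infty$ for $s<0$. The negative part of $\log f$ is integrable, being at most
$1/f$. By Jensen's inequality, $\|f\|_{s,w}$ is nondecreasing in $s$.

\begin{Definition}
For $\alpha\in(0,\infty]$, the R\'enyi divergence between probability measures $w$ and $q$ is
\[
D_\alpha(w\Vert q)=\log\|w/q\|_{\alpha-1,w}.
\]
\end{Definition}

This is the usual quantity. It equals $\frac1{\alpha-1}\log\int w^\alpha q^{1-\alpha}\dd\gamma$ for
$\alpha\neq1,\infty$, and relative entropy for $\alpha=1$. It is nondecreasing in $\alpha$, and it is
nonnegative because $\|w/q\|_{-1,w}\geq1$. For $\alpha\geq1$ it is infinite unless $q>0$ $w$-a.e.

\section{Relation to Hellinger distance}\label{sec:hell}

The Hellinger distance $H$ on $\cP(T)$ is given by
\[
H(q,r)^2=\int(\sqrt q-\sqrt r)^2\dd\gamma=2-2\int\sqrt{qr}\dd\gamma .
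\]

\subsection{A midpoint inequality}

The geometric mean of two distinct probability densities has mass less than one, so normalizing it lowers the
divergence from every $w$ at once.

\begin{Proposition}\label{prop:mid}
Let $\alpha\in[1,\infty]$ and $q,r\in\cP(T)$. There is an $m\in\cP(T)$ such that
\[
2D_\alpha(w\Vert m)+H(q,r)^2\leq D_\alpha(w\Vert q)+D_\alpha(w\Vert r)\qquad\text{for all }w\in\cP(T).
\]
\end{Proposition}

\begin{proof}
Let $Z=\int\sqrt{qr}\dd\gamma$. If $Z=0$, the right side is always infinite. Otherwise take $m=\sqrt{qr}/Z$,
so that $w/m=Z\sqrt{(w/q)(w/r)}$ $w$-a.e. The inequality
$\|\sqrt{fg}\|_{s,w}^2\leq\|f\|_{s,w}\|g\|_{s,w}$ is Cauchy-Schwarz for $0<s<\infty$, and is immediate for
$s=0,\infty$. With $s=\alpha-1$ it gives
\[
2D_\alpha(w\Vert m)\leq 2\log Z+D_\alpha(w\Vert q)+D_\alpha(w\Vert r).
\]
Finally, $2\log Z\leq2(Z-1)=-H(q,r)^2$.
\end{proof}

For $\alpha=1$ the last display is a familiar identity; compare \cite[Theorem 30]{EH14}.

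\subsection{Limits}

The next two facts are standard (see \cite[Theorem 15]{EH14} for the second). We include their proofs.

\begin{Proposition}\label{prop:lsc}
The metric space $(\cP(T),H)$ is complete. For $\alpha\in[1,\infty]$ and $w\in\cP(T)$, the function
$D_\alpha(w\Vert\cdot)$ is lower semicontinuous on it.
\end{Proposition}

\begin{proof}
If $(q_n)$ is Cauchy, then $\sqrt{q_n}$ converges in $L^2(\gamma)$ to a nonnegative unit vector, whose square
is the required limit. Next suppose that $H(q_n,q)\to0$ and $D_\alpha(w\Vert q_n)\leq c<\infty$ for all $n$.
Along a subsequence, $q_n\to q$ $\gamma$-a.e. To see that $D_\alpha(w\Vert q)\leq c$, apply Fatou's lemma to
$\int(w/q_n)^{\alpha-1}\dd w$ if $1<\alpha<\infty$, and to $\int\big(w\log(w/q_n)-w+q_n\big)\dd\gamma$ if
$\alpha=1$; both integrands are nonnegative. If $\alpha=\infty$, pass to the limit in $w\leq e^cq_n$.
\end{proof}

\section{A minimax property}\label{sec:minimax}

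Call a family $\cF$ of functions convex if $tF+(1-t)G\in\cF$ whenever $F,G\in\cF$ and $0<t<1$. If the
approximate minimizers of each member lie close together, then a single point serves the whole family.

\begin{Theorem}\label{thm:minimax}
Let $\cF$ be a nonempty convex family of lower semicontinuous functions from $(\cP(T),H)$ to $[0,\infty]$,
with $C:=\sup_{F\in\cF}\inf F<\infty$. Suppose that for some $\kappa>0$,
\begin{equation}\label{eq:gap}
\kappa H(q,r)^2\leq F(q)+F(r)-2\inf F\qquad\text{for all }F\in\cF\text{ and }q,r\in\cP(T).
\end{equation}
Then there is a $q_\star\in\cP(T)$ such that $G(q_\star)\leq C$ for every $G\in\cF$.
\end{Theorem}

\begin{proof}
For $n\geq1$ choose $F_n\in\cF$ with $\inf F_n\geq C-1/n^2$, and put
\[
\varepsilon_n=(C+2)/n,\qquad A_n=\{q: F_n(q)\leq C+\varepsilon_n\}.
\]
Let $G\in\cF$. Since $(nF_n+G)/(n+1)$ belongs to $\cF$, its infimum is at most $C$, so some $q$ satisfies
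\[
nF_n(q)+G(q)\leq(n+1)C+1/n.
\]
Using $G(q)\geq0$ here gives $q\in A_n$. Using $nF_n(q)\geq nC-1/n$ instead gives $G(q)\leq C+2/n$. Thus
\begin{equation}\label{eq:meet}
\text{for every $G\in\cF$ and every $n$, there is a $q\in A_n$ with $G(q)\leq C+\varepsilon_n$.}
\end{equation}
Taking $G=F_k$ with $k\leq n$ shows that $A_k$ meets $A_n$. Hence any point of $A_k$ is within
$\diam A_k+\diam A_n$ of any point of $A_n$. Moreover
$\kappa(\diam A_n)^2\leq2\varepsilon_n+2/n^2\to0$ by \eqref{eq:gap}. By completeness, all sequences with
$q_n\in A_n$ therefore converge to one and the same point $q_\star$. Given $G\in\cF$, choose such a sequence by
\eqref{eq:meet}. Then $G(q_\star)\leq\liminf G(q_n)\leq C$.
\end{proof}

\section{Comparison of $\alpha$-mutual informations}\label{sec:mi}

A channel $W$ from $S$ to $T$ is a probability kernel $x\mapsto W_x\in\cP(T)$. Together with an input
distribution $P\in\cP(S)$, it determines the joint law $\prob_{X,Y}=P(\mathrm{d}x)W_x(\mathrm{d}y)$.

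For $\nu\in\cP(T)$, the densities of $W_x$ and $\nu$ with respect to $W_x+\nu$ can be chosen jointly measurable
in $(x,y)$. Indeed, by martingale convergence one may take the upper limits of the ratios of masses of the cells
containing $y$, along refining finite partitions that generate the Borel sets of $T$. In particular
$x\mapsto D_\alpha(W_x\Vert\nu)$ is measurable.

\begin{Definition}
The Augustin-Csisz\'ar, Lapidoth-Pfister and Sibson mutual informations, and the R\'enyi radius, are respectively
\begin{align*}
K^{\XY}_\alpha(P,W)&=\inf_{\nu}\int D_\alpha(W_x\Vert\nu)\dd P(x), &
J_\alpha(P,W)&=\inf_{\mu,\nu}D_\alpha(\prob_{X,Y}\Vert\mu\otimes\nu),\\
I^{\XY}_\alpha(P,W)&=\inf_{\nu}D_\alpha(\prob_{X,Y}\Vert P\otimes\nu), &
S_\alpha(W)&=\inf_{\nu}\sup_{x\in S}D_\alpha(W_x\Vert\nu),
\end{align*}
where $\mu\in\cP(S)$ and $\nu\in\cP(T)$. The quantities $K^{\YX}_\alpha(P,W)$ and $I^{\YX}_\alpha(P,W)$ are
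obtained from the same joint law by exchanging $X$ and $Y$: the input is the law of $Y$, and the channel is a
regular conditional distribution of $X$ given $Y$.
\end{Definition}

The chain $K_\alpha\leq J_\alpha\leq I_\alpha$ below is \cite[Theorem 8]{AM20}. We read it off from Fubini's
theorem, together with the bound by the radius.

\begin{Proposition}\label{prop:sandwich}
For every $P$, $W$ and $\alpha\in[1,\infty]$,
\[
K^{\XY}_\alpha(P,W)\leq J_\alpha(P,W)\leq I^{\XY}_\alpha(P,W)\leq S_\alpha(W).
\]
The last two inequalities also hold for $\alpha\in(0,1)$.
\end{Proposition}

\begin{proof}
Take densities with respect to $(P+\mu)(\mathrm{d}x)\,(W_x+\nu)(\mathrm{d}y)$. The ratio of $\prob_{X,Y}$ to
$\mu\otimes\nu$ is the product of the ratios $(P/\mu)(x)$ and $(W_x/\nu)(y)$. Computing its power mean first in
$y$ and then in $x$, we get, for every $\alpha\in(0,\infty]$,
\begin{equation}\label{eq:fubini}
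D_\alpha(\prob_{X,Y}\Vert\mu\otimes\nu)
=\log\Big\|\,x\mapsto (P/\mu)(x)\,e^{D_\alpha(W_x\Vert\nu)}\Big\|_{\alpha-1,P}.
\end{equation}
If $\alpha\geq1$, lowering the index $\alpha-1$ to $0$ bounds the right side from below by
$D_1(P\Vert\mu)+\int D_\alpha(W_x\Vert\nu)\dd P(x)$. Since $D_1\geq0$, the first inequality follows. The second
is the choice $\mu=P$. With this choice the right side of \eqref{eq:fubini} is at most
$\sup_xD_\alpha(W_x\Vert\nu)$, which gives the third.
\end{proof}

\section{Capacities and the R\'enyi radius}\label{sec:cap}

\begin{Definition}
The capacities $\cC^{\XY}_{K,\alpha}(W)$, $\cC_{J,\alpha}(W)$, $\cC^{\XY}_{I,\alpha}(W)$,
$\cC^{\YX}_{K,\alpha}(W)$ and $\cC^{\YX}_{I,\alpha}(W)$ are the suprema over $P\in\cP(S)$ of the corresponding
mutual informations of $(P,W)$.
\end{Definition}

We can now prove the theorem of Aishwarya and Madiman. Infinite values are allowed, and the measures $W_x$ need
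not have a common dominating measure.

\begin{Theorem}\label{thm:cap}
Let $\alpha\in[1,\infty]$, and let $W$ be a channel between Polish spaces $S$ and $T$. Then
\[
\cC^{\YX}_{K,\alpha}(W)\leq \cC^{\XY}_{I,\alpha}(W)=\cC_{J,\alpha}(W)=\cC^{\XY}_{K,\alpha}(W)
=S_\alpha(W)\leq \cC^{\YX}_{I,\alpha}(W).
\]
\end{Theorem}

\begin{proof}
For finitely supported $P\in\cP(S)$ let
\[
F_P(q)=\sum_{x:\,P\{x\}>0}P\{x\}\,D_\alpha(W_x\Vert q),
\]
and let $C$ be the supremum of $\inf F_P=K^{\XY}_\alpha(P,W)$ over such $P$. By
Proposition~\ref{prop:sandwich},
\[
C\leq\cC^{\XY}_{K,\alpha}(W)\leq\cC_{J,\alpha}(W)\leq\cC^{\XY}_{I,\alpha}(W)\leq S_\alpha(W).
\]
So for the equalities it suffices to show that $S_\alpha(W)\leq C$ when $C<\infty$. The functions $F_P$ are
nonnegative, form a convex family, and are lower semicontinuous by Proposition~\ref{prop:lsc}. The measure $m$
in Proposition~\ref{prop:mid} does not depend on $w$, so averaging over $w=W_x$ gives
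\[
F_P(q)+F_P(r)\geq 2F_P(m)+H(q,r)^2\geq2\inf F_P+H(q,r)^2.
\]
This is \eqref{eq:gap} with $\kappa=1$. Theorem~\ref{thm:minimax} provides a $q_\star$ with
$D_\alpha(W_x\Vert q_\star)=F_{\delta_x}(q_\star)\leq C$ for every $x\in S$. Hence $S_\alpha(W)\leq C$.

Finally, $J_\alpha$ is unchanged when $X$ and $Y$ are exchanged. Proposition~\ref{prop:sandwich}, applied to the
reversed pair, therefore gives $K^{\YX}_\alpha(P,W)\leq J_\alpha(P,W)\leq I^{\YX}_\alpha(P,W)$ for every
$P\in\cP(S)$. Taking suprema yields the two outer inequalities.
\end{proof}

\begin{Remark}
The proof of $S_\alpha(W)\leq C$ uses no topology on the alphabets, and applies to any family of probability
measures on any measurable space. When the radius is finite, the center $q_\star$ is unique: by
Proposition~\ref{prop:mid}, two distinct centers would produce an $m$ of smaller radius. For finite $\alpha$
these conclusions are contained in \cite{Nak19a,Nak19b}. Those papers also treat the Sibson and
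Augustin-Csisz\'ar capacities of all orders below one, and much else that is not reproved here.
\end{Remark}

For $\alpha\in[1/2,1)$ and finite alphabets, Aishwarya and Madiman \cite[Theorem 10]{AM20} obtain
$\cC_{J,\alpha}=S_\alpha$ by applying von Neumann's minimax theorem to the function $-G_P(q)$ below, with a
convexity property taken from \cite{LP19}. Theorem~\ref{thm:minimax} removes the finiteness assumption, once the
geometric mean is replaced by a power mean.

\begin{Theorem}\label{thm:below}
Let $\alpha\in[1/2,1)$, and let $W$ be a channel between Polish spaces $S$ and $T$. Then
$\cC_{J,\alpha}(W)=S_\alpha(W)$.
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:sandwich}, it suffices to show $S_\alpha(W)\leq c$ when $c:=\cC_{J,\alpha}(W)<\infty$.
Suppose first that $\alpha>1/2$, so that $\rho=(1-\alpha)/\alpha$ lies in $(0,1)$. For finitely supported $P$,
put
\[
g_x(q)=e^{-\rho D_\alpha(W_x\Vert q)}=\|W_x\,q^\rho\|_{L^\alpha(\gamma)}\in[0,1],\qquad
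G_P=\sum_xP\{x\}\,g_x .
\]
We check three properties of the convex family of nonnegative functions $F_P=1-G_P$.
\begin{itemize}
\item \textit{$F_P$ is continuous.} Since $2(1-\alpha)\leq1$, H\"older's inequality gives
\[
|g_x(q)^\alpha-g_x(r)^\alpha|\leq\int W_x^\alpha\,|\sqrt q-\sqrt r|^{2(1-\alpha)}\dd\gamma
\leq H(q,r)^{2(1-\alpha)}.
\]

\item \textit{$\inf F_P\leq1-e^{-\rho c}$.} By \eqref{eq:fubini} and H\"older's inequality,
\[
e^{-\rho D_\alpha(\prob_{X,Y}\Vert\mu\otimes\nu)}
=\Big(\sum_x\big(P\{x\}g_x(\nu)\big)^\alpha\mu\{x\}^{1-\alpha}\Big)^{1/\alpha}\leq G_P(\nu).
\]
Hence $\sup G_P\geq e^{-\rho J_\alpha(P,W)}\geq e^{-\rho c}$.

\item \textit{$F_P$ satisfies \eqref{eq:gap}, with $\kappa$ independent of $P$.} Write
$M_t=((q^t+r^t)/2)^{1/t}$, $Z=\int M_\rho\dd\gamma>0$, $m=M_\rho/Z$ and $\theta=\min\{1,1/\rho-1\}>0$.
Monotonicity of power means, H\"older's inequality and the arithmetic-geometric mean inequality give, pointwise,
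\[
M_\rho\leq M_{1/(1+\theta)}\leq M_{1/2}^{\theta}M_1^{1-\theta}\leq\theta M_{1/2}+(1-\theta)M_1 .
\]
Integrating, $Z\leq1-\theta H(q,r)^2/4$, and so $Z^\rho\leq1-\rho\theta H(q,r)^2/4$. By the reverse Minkowski
inequality in $L^\alpha(\gamma)$,
\[
g_x(q)+g_x(r)\leq\|W_x(q^\rho+r^\rho)\|_{L^\alpha(\gamma)}=2Z^\rho g_x(m).
\]
Averaging over $x$, we obtain
\[
F_P(q)+F_P(r)-2\inf F_P\geq2(1-Z^\rho)\sup G_P\geq\tfrac12\rho\theta e^{-\rho c}\,H(q,r)^2 .
\]
\end{itemize}
Theorem~\ref{thm:minimax} now provides a $q_\star$ with $g_x(q_\star)\geq e^{-\rho c}$ for all $x$, that is,
$D_\alpha(W_x\Vert q_\star)\leq c$. This settles $\alpha\in(1/2,1)$.

For the order $1/2$, keep $\alpha\in(1/2,1)$ and apply H\"older's inequality to
$\sqrt{wq}=(w^\alpha q^{1-\alpha})^{1/(2\alpha)}\,q^{1-1/(2\alpha)}$. This gives the known bound
$\rho D_\alpha\leq D_{1/2}$ (see \cite{EH14}). Therefore
\[
\rho\,S_{1/2}(W)\leq\rho\,S_\alpha(W)=\rho\,\cC_{J,\alpha}(W)\leq\cC_{J,1/2}(W),
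\]
and $\rho\to1$ as $\alpha\downarrow1/2$.
\end{proof}

\end{document}
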